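# The Size of a Random Naive Bayes Classifier's Decision Diagram under Every Attribute Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A naive Bayes classifier with $n$ attributes of $b$ values each can be converted into an Ordered Decision Diagram (ODD) with $O(b^{n/2})$ nodes. We ask how many nodes a random classifier actually needs, and how much can be saved by searching through all $n!$ attribute orders. We find the size up to $o(b^{n/2})$, simultaneously for all orders and all thresholds. Apart from an explicit correction, which is below three parts in a million for binary attributes, it is
$$\frac{\pi}{2\log b}\,\bigl(4v(1-v)\bigr)^{1/4}\,e^{-z^2/4}\;b^{n/2}.$$
Here $z$ is the standardized threshold, and $v$ is the share of the variance of the weights of evidence that lies in the first half of the order. For $b\le 8$, it follows that sorting the attributes by variance is asymptotically optimal, and that a random order is asymptotically the worst. For binary attributes with uniformly random parameters, the worst order costs about $1.435$ times the best.

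## 1 Introduction

A naive Bayes classifier adds up weights of evidence and compares the total with a threshold. Chan and Darwiche [6] showed how to convert it into an ODD, on which queries such as equivalence become tractable.

Their algorithm takes an attribute order as input, and their experiments show regularities that their upper bound does not explain. For example, with 30 binary attributes the bound is 98317 nodes. Random classifiers needed 66160 nodes on average under random orders, and about 50100 when the attributes were sorted by evidential impact. Among the orders tried on a classifier, the size varied by a factor of at most about two. However, a hundred sampled orders say little about the best of $n!$.

Formally, let the attributes $E_1,\dots,E_n$ take values in $[b]=\{1,\dots,b\}$, where $b\ge2$ is fixed. The *weight of evidence* of $E_i=e$ for the class $c$ is $w_i(e)=\log\bigl(Pr(e\mid c)/Pr(e\mid\bar c)\bigr)$, with natural logarithms. The classifier accepts an instance $(e_1,\dots,e_n)$ iff
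$$\sum_{i=1}^n w_i(e_i)\ge\theta,$$
where $\theta$ is the log-odds threshold minus the prior log-odds. We draw the weights at random, once, and then ask:

- How large is the ODD, as a function of the order and of $\theta$?
- Which order is best, and how much does it save over the worst?

The earlier results that we know of concern the worst case. For binary attributes, Hosaka et al. [9] proved an upper bound of $O(2^{n/2})$, a matching lower bound for a prescribed order, and a lower bound of $2^{\Omega(\sqrt n)}$ for the best order. Takenaga, Nouzoe and Yajima [13] raised the last bound to $2^{\Omega(n^{1-\epsilon})}$. They also showed that every rule that orders the attributes by the ranks of their weights gives exponential size on some function whose optimal size is polynomial. Behle [2] studied the computation of an optimal order for a given function.

For random classifiers, we obtain the leading constant under every order. In particular, the best order needs $\Theta(b^{n/2})$ nodes, and in the binary case sorting loses only a factor $1+o(1)$.

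Section 2 defines the random model. Section 3 gives the size of the ODD, and Section 4 applies the result to the choice of an order. Section 5 compares it with the experiments in [6]. Section 6 discusses its limits, and Section 7 concludes. The proofs are in Appendix A.

## 2 Random Naive Bayes Classifiers

We define the *mean* and the *variance* of attribute $E_i$ by
$$\mu_i=\frac1b\sum_{e}w_i(e),\qquad \sigma_i^2=\frac1b\sum_e\bigl(w_i(e)-\mu_i\bigr)^2 .$$
We write $\mu_S$ and $\sigma_S^2$ for their sums over $S\subseteq[n]$, and omit $S$ when $S=[n]$. The *centered weights* $a_i=(w_i(e)-\mu_i)_{e\in[b]}$ lie in the hyperplane of vectors with sum zero.

**Definition 2.1** *A random classifier is* regular *if $a_1,\dots,a_n$ are independent, have a common density $p$ on this hyperplane that does not depend on $n$, and satisfy $\mathbb E\sigma_1^2<\infty$ and*
$$\int|p(a+h)-p(a)|\,da\le C\|h\|$$
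*for some constant $C$ and all $h$ in the hyperplane.*

The main example is the *uniform model*, in which all the distributions $Pr(E_i\mid c)$ and $Pr(E_i\mid\bar c)$ are independent and uniform on the simplex. There, $a_i$ is obtained by centering $b$ independent logistic variables, so the model is regular. Dirichlet distributions and Gaussian weights also give regular classifiers.

All classifiers below are regular. *With high probability* means with probability tending to one as $n\to\infty$. When we claim an error $o(1)$ for all members of a family, we mean that the supremum of the errors tends to zero in probability.

**Definition 2.2** *The* offset *of a threshold $\theta$ is $z=(\theta-\mu)/\sigma$. The* front share *of an order $\omega$ is $v_\omega=\sigma_S^2/\sigma^2$, where $S$ consists of the first $\lfloor n/2\rfloor$ attributes of $\omega$.*

Let $N(\omega,\theta)$ be the number of nodes built by the algorithm of [6]. At each depth $k<n$, it builds one node for each distinct function obtained by instantiating the first $k$ attributes.

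## 3 Counting the Nodes of the Ordered Decision Diagram

### 3.1 Counting the Nodes at One Depth

Let $S$ contain the first $k$ attributes, and let $T$ contain the rest. For each $x\in[b]^S$ we place a *red point* on the real line, and for each $y\in[b]^T$ a *blue point*, at
$$\mathrm{pos}(x)=\sum_{i\in S}w_i(x_i),\qquad \mathrm{pos}(y)=\theta-\sum_{i\in T}w_i(y_i).$$
The instance $(x,y)$ is accepted iff $\mathrm{pos}(x)\ge \mathrm{pos}(y)$. Sort all the points, putting blue first in a tie. Two red points lead to the same node iff no blue point separates them. Therefore, *the number of nodes at depth $k$ is the number of maximal runs of red points*. This restates the equivalence intervals of [6], which are, up to a shift, the gaps between blue points.

For example, take binary attributes with weights $(0,1)$, $(0,2)$, $(0,4)$, $(0,5)$, and let $\theta=6.5$ and $k=2$. The red points are $0,1,2,3$, and the blue points are $-2.5,1.5,2.5,6.5$. The colors read BRRBRBRB, so there are three nodes.

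On a large scale, the points follow two normal curves. Let $\lambda_R$ be $b^k$ times the normal density with mean $\mu_S$ and variance $\sigma_S^2$. Let $\lambda_B$ be $b^{n-k}$ times the normal density with mean $\theta-\mu_T$ and variance $\sigma_T^2$. If the points were independent, the theory of the Wald–Wolfowitz runs test [14, 8] would give about $\int\lambda_R\lambda_B/(\lambda_R+\lambda_B)$ red runs.

The points are far from independent, since $O(n)$ numbers determine exponentially many of them. Moreover, $S$ and $\theta$ may be chosen after seeing the weights. The next theorem shows that the points nevertheless have the local statistics of independent samples.

Put $\varepsilon=\sqrt n\,b^{-n/2}$. An *$(r,s)$-tuple* is a sequence $\mathbf p=(p_0,\dots,p_d)$ of $s$ blue points followed by $r$ red points, where $d=r+s-1$. Its *shape* is $D(\mathbf p)=(\mathrm{pos}(p_j)-\mathrm{pos}(p_0))_{j=1}^d$.

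**Theorem 3.1** *Fix $r,s\ge1$, a constant $k_0$, and a bounded polytope $Q\subset\mathbb R^d$. For all $S$ with $\bigl||S|-n/2\bigr|\le k_0$ and all $\theta$, the number of $(r,s)$-tuples of distinct points with shape in $\varepsilon Q$ is*
$$\varepsilon^d\,\mathrm{vol}(Q)\int\lambda_R^r\lambda_B^s\,dt+o(b^{n/2}).$$

The closest earlier results are the proofs of the local random energy model conjecture of Bauke, Franz and Mertens [1], by Borgs et al. [3] and by Bovier and Kurkova [4]. They give a Poisson limit for the sums near one prescribed location, over the randomness of one set of weights. We need a statement about a single draw of the weights that holds for exponentially many sets $S$ at once.

From [3] we take the idea of classifying tuples by their column patterns and their rank. The main new step is Lemma A.4, which bounds a failure probability by $e^{-An}$ for an arbitrarily large constant $A$.

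### 3.2 Adding Up the Depths

Let $f$ be the normal density with mean $0$ and variance $v$, and let $g$ be the normal density with mean $z$ and variance $1-v$. Define
$$\Phi_n(v,z)=\sum_{j\in\mathbb Z+n/2}\ \int\frac{f(t)g(t)}{b^jf(t)+b^{-j}g(t)}\,dt. \tag{1}$$
This function depends on $n$ only through its parity. The term indexed by $j$ accounts for depth $n/2+j$.

**Theorem 3.2** *As $n\to\infty$,*
$$\max_\omega\ \sup_\theta\ \left|\frac{N(\omega,\theta)}{b^{n/2}}-\Phi_n(v_\omega,z)\right|\longrightarrow0\quad\text{in probability}.$$
*The same holds for the size of the reduced ODD, which is the smallest ODD with order $\omega$.*

Thus, to leading order, an attribute order matters only through its front share. The next theorem evaluates (1). Put $\delta_b=2\sum_{m\ge1}\operatorname{sech}(\pi^2m/\log b)$.

**Theorem 3.3** *For $0<v<1$ and all $z$,*
$$\Phi_n(v,z)=\frac{\pi}{2\log b}\,\bigl(4v(1-v)\bigr)^{1/4}e^{-z^2/4}\,\bigl(1+\Psi_n(v,z)\bigr),\qquad|\Psi_n|\le\delta_b .$$
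*Moreover, $\Phi_n(v,z)=\Phi_n(1-v,z)$. If $b\le8$, then $\Phi_n$ is strictly increasing in $v$ on $(0,1/2]$.*

We have $\delta_2<3\cdot10^{-6}$, $\delta_3<6\cdot10^{-4}$ and $\delta_8<0.04$. The factor $(4v(1-v))^{1/4}e^{-z^2/4}$ is the Bhattacharyya coefficient $\int\sqrt{fg}$, so the size of the ODD measures the overlap between the red and the blue points. The symmetry in $v$ agrees with the known fact that reversing the order changes the size of a binary threshold diagram by at most $n-1$ [12].

## 4 Choosing the Attribute Order

To make the overlap small, we should make one color as concentrated as possible. Call an order *sorted* if it lists the attributes by ascending or by descending variance. The front share of the ascending order tends to
$$v_*=\frac{\mathbb E\bigl[\sigma_1^2\,\mathbf 1\{\sigma_1\le\operatorname{median}(\sigma_1)\}\bigr]}{\mathbb E\sigma_1^2}\in(0,1/2).$$

**Theorem 4.1** *Fix $z_0$. The following hold with high probability for all $\theta$ with $|z|\le z_0$.*

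1. *If $b\le8$, both sorted orders give $(1+o(1))\min_\omega N(\omega,\theta)$ nodes, and a uniformly random order gives $(1+o(1))\max_\omega N(\omega,\theta)$ nodes. The ratio of the maximum to the minimum is $\Phi_n(1/2,z)/\Phi_n(v_*,z)+o(1)$.*
2. *For every $b$, one of the $n$ cyclic shifts of the ascending order gives $(1+o(1))\min_\omega N(\omega,\theta)$ nodes.*
3. *In the uniform model with $3\le b\le 8$, ordering by the range $\max_ew_i(e)-\min_ew_i(e)$, in either direction, gives at least $(1+\gamma)\min_\omega N(\omega,\theta)$ nodes, for a constant $\gamma>0$.*

The range is the measure of evidential impact used in [6]. For binary attributes it equals $2\sigma_i$, so that heuristic is asymptotically optimal. For $3\le b\le8$, it should be replaced by the variance.

By Theorem 3.3, the limiting ratio in part 1 is within a factor $(1+\delta_b)/(1-\delta_b)$ of
$$\bigl(4v_*(1-v_*)\bigr)^{-1/4},$$
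whatever the offset. The factor of two observed in [6] is therefore a property of the weight distribution. If we scale the weights of each attribute by a small constant with probability $0.9$, the classifier remains regular, and the ratio can be made as large as we wish.

## 5 Comparison with Experimental Results

We read the first experiment of [6] as the uniform model with $b=2$, a uniformly random prior, and probability threshold $1/2$. In this model, $2\sigma_i$ is the absolute difference of two independent logistic variables. We have
$$\mathbb E\sigma_i^2=\pi^2/6,\qquad \mathbb E\mu_i=0,\qquad \mathbb E\mu_i^2=2-\pi^2/6,$$
and numerical integration gives $v_*\approx0.0629$. The ratio of the worst order to the best is therefore about $1.435$.

The offset converges in distribution to a centered normal variable with variance $12/\pi^2-1$, so $\mathbb Ee^{-z^2/4}\to(1/2+6/\pi^2)^{-1/2}$. Since $N/2^{n/2}$ is bounded, we may take expectations in Theorem 3.2. With the constants rounded, the mean size is asymptotically $2.153\cdot2^{n/2}$ for a random order and $1.500\cdot2^{n/2}$ for a sorted order.

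| $n$ | Random, observed | Random, predicted | Desc., observed | Asc., observed | Sorted, predicted |
|---|---|---|---|---|---|
| 10 | 64 | 69 | 56 | 51 | 48 |
| 15 | 347 | 390 | 270 | 263 | 272 |
| 20 | 2032 | 2205 | 1541 | 1531 | 1536 |
| 25 | 11968 | 12472 | 8753 | 8740 | 8689 |
| 30 | 66160 | 70550 | 50116 | 50100 | 49152 |

Table 1: The mean ODD sizes reported in [6], and the asymptotic predictions.

No parameter in Table 1 is fitted. For $n\ge20$, the predictions are within 2% for sorted orders and within 9% for random orders.

Chan and Darwiche also found that reducing their ODDs saved very little. The proof of Theorem 3.2 shows that, with high probability, reduction removes only polynomially many nodes under any order.

## 6 Extending the Results

**Finite sizes and extreme thresholds** We prove no rate of convergence. Also, the error in Theorem 3.2 is additive, so the theorem determines the size up to a factor $1+o(1)$ only for bounded offsets.

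**Attributes with many values** Our proof that $\Phi_n$ is monotone needs $b\le8$. For larger $b$ we still have the size formula and part 2 of Theorem 4.1, but we have not determined when sorting is asymptotically optimal.

**Sparse tables** Regularity excludes probabilities equal to $0$ or $1$. These occur in several of the real-world networks in [6], and the formula does not apply to them.

## 7 Conclusion

We determined the size of the ODD of a random naive Bayes classifier for all attribute orders and thresholds at once. The size is governed by the overlap of two normal curves, one for each half of the order. As a result, the search over $n!$ orders reduces asymptotically to $n$ candidates, and to a single sort when attributes have at most eight values.

## A Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, $S$ or $\theta$. We write $\mathrm{poly}$ for a factor $n^{O(1)}$, and call $S$ *central* if $\bigl||S|-n/2\bigr|\le k_0$. We use two classical facts.

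- An affine subspace of dimension $q$ contains at most $2^q$ vectors with entries in $\{0,1\}$, because $q$ suitable coordinates determine its points [10].
- A sum of $M$ nonzero real numbers with independent uniform signs vanishes with probability at most $\binom{M}{\lfloor M/2\rfloor}2^{-M}$ [7].

**Smoothing the weights** Adding a constant to both $w_i$ and $\theta$ preserves the classifier, the offset, and all shapes. Since Theorems 3.1 and 3.2 range over all $\theta$, they are statements about the centered weights alone.

Let $\zeta_{i,e}$ be independent variables with density proportional to $(\sin(t/4)/t)^4$. This density is bounded and has finite variance, and its characteristic function vanishes outside $[-1,1]$. Consider the weights
$$w_i(e)=a_i(e)+\zeta_{i,e}/n^2 .$$
By regularity, the centered version of $w_i$ is within total variation distance $O(n^{-2})$ of $a_i$. Hence all $n$ centered vectors can be coupled to equal those of the original model with probability $1-O(1/n)$. It therefore suffices to prove the two theorems for these weights, which we regard as a vector $w\in\mathbb R^{nb}$.

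Put $\Delta_i=w_i(1)-w_i(2)$. We have the following properties.

**(P1)** If $\|u\|_\infty>n^2$, then $\mathbb Ee^{\mathrm i\langle w,u\rangle}=0$.

**(P2)** If $u_1,\dots,u_q$ are linearly independent integer vectors, then $(\langle w,u_j\rangle)_{j\le q}$ has density at most $(Cn^2)^q$, with $C$ independent of $q$.

**(P3)** With high probability, $\sigma^2=O(n)$, $\max_i\sigma_i=o(\sqrt n)$, $\sum_i\max_e|w_i(e)|\le n^2/3$, and $\min_i|\Delta_i|\ge n^{-2}$.

Property (P1) follows from the choice of $\zeta$. For (P2), choose $q$ coordinates on which the $u_j$ have a nonzero determinant, which is then at least $1$ in absolute value. Condition on everything except the $\zeta$'s in those coordinates.

The first three parts of (P3) follow from finite variance. For the last, regularity gives $Pr(t<\Delta_i\le t+h)\le Ch$ in the original model, so $\Delta_i$ has a bounded density there.

For a red point $x$, let $\chi(x)\in\mathbb R^{nb}$ be the indicator vector of $\{(i,x_i):i\in S\}$. For a blue point $y$, let $\chi(y)$ be minus the indicator vector of $\{(i,y_i):i\in T\}$. Then $\mathrm{pos}(x)=\langle w,\chi(x)\rangle$ and $\mathrm{pos}(y)=\theta+\langle w,\chi(y)\rangle$. Affine independence of points always refers to these vectors.

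**Splitting the count** Fix $r,s,k_0$ and a smooth real function $G$ on $\mathbb R^d$ with compact support. By Fourier inversion,
$$G(D/\varepsilon)=\Bigl(\frac{\varepsilon}{2\pi}\Bigr)^d\int\widehat G(\varepsilon\xi)\,e^{\mathrm i\xi\cdot D}\,d\xi=G_{lo}(D)+G_{hi}(D),$$
where $G_{lo}$ is the integral over $\|\xi\|_\infty\le n^3$ and $G_{hi}$ is the rest. Both functions are real, and
$$|G_{lo}|\le C(\varepsilon n^3)^d,\qquad |G_{hi}(D)|\le C\prod_{j=1}^d\bigl(\mathbf 1\{|D_j|\le C\varepsilon\}+\varepsilon n^3\bigr),\qquad\|\nabla G_{hi}\|\le C/\varepsilon. \tag{2}$$

A sequence of $q$ red points has one *column* in $[b]^q$ for each attribute in $S$, listing the values that the points give to that attribute. The sequence is *typical* if every pattern in $[b]^q$ occurs as a column at least $b^{-q}|S|/2$ times. We define typical blue sequences in the same way, and call a tuple typical if both of its parts are.

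A typical tuple consists of distinct points. For fixed lengths and central $S$, Hoeffding's inequality shows that at most a fraction $e^{-cn}$ of the sequences are atypical.

**Lemma A.1** *Let $\varphi_S(\xi)=b^{-|S|}\sum_{x\in[b]^S} e^{\mathrm i\xi\,\mathrm{pos}(x)}$. With high probability, every $S$ with $|S|\ge n/3$ satisfies $\sigma_S^2\ge cn$ and*
$$|\varphi_S(\xi)|\le2\exp\bigl(-cn\min(\xi^2,1)\bigr)\qquad(|\xi|\le n^4).$$
*For each fixed $M$, we also have $\varphi_S(\xi)=\exp(\mathrm i\xi\mu_S-\xi^2\sigma_S^2/2)+o(1)$ for all $S$ and all $|\xi|\le M/\sqrt n$.*

**Proof** These claims depend only on the centered weights, so we may use the original model. Call $i$ *good* for $\xi$ if $\xi\Delta_i$ is at distance at least $c_1\min(|\xi|,1)$ from $2\pi\mathbb Z$.

Choose $B$ with $Pr(|\Delta_i|\le B)\ge0.95$. The values of $\Delta_i$ in $[-B,B]$ that are not good have measure $O(c_1)$, uniformly in $\xi\neq0$. Since $\Delta_i$ has a bounded density, $i$ is good with probability at least $0.9$ when $c_1$ is small.

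Take a grid of spacing $n^{-5}$ in $1/n\le|\xi|\le n^4$. By Hoeffding's inequality, with high probability at most $n/6$ indices fail to be good at each grid point. As $|\Delta_i|\le n^2$, this extends to the whole range after halving $c_1$.

Thus $S$ contains at least $n/6$ good indices. Each contributes to the product $\varphi_S(\xi)$ a factor of modulus at most
$$1-\tfrac2b\bigl(1-|\cos(\xi\Delta_i/2)|\bigr)\le\exp\bigl(-c\min(\xi^2,1)\bigr).$$
This proves the bound, which is trivial for $|\xi|<1/n$. Taking $\xi=1$ also gives $\sigma_S^2\ge cn$. The last claim is a Taylor expansion, whose error is $O(|\xi|^3\sum_i\sigma_i^3)=o(1)$ by (P3). □

In particular, for central $S$ we have
$$\varepsilon\lambda_R=O(1),\qquad \varepsilon\lambda_B=O(1),\qquad \varepsilon^d\int\lambda_R^r\lambda_B^s=O\Bigl(\varepsilon\int\lambda_R\lambda_B\Bigr)=O\bigl(b^{n/2}e^{-z^2/2}\bigr). \tag{3}$$

**Lemma A.2** *For all central $S$ and all $\theta$, the sum of $G_{lo}(D(\mathbf p))$ over all $(r,s)$-tuples, with repeated points allowed, is $\varepsilon^d\int G\cdot\int\lambda_R^r\lambda_B^s+o(b^{n/2})$.*

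**Proof** Let $W=b^{r|S|+s|T|}=O(b^{(d+1)n/2})$ be the number of tuples, and put $\xi_0=-\xi_1-\dots-\xi_d$. The sum equals
$$W\Bigl(\frac\varepsilon{2\pi}\Bigr)^d\int_{\|\xi\|_\infty\le n^3}\widehat G(\varepsilon\xi)\psi(\xi)\,d\xi,\qquad \psi(\xi)=\prod_{j\text{ red}}\varphi_S(\xi_j)\prod_{j\text{ blue}}e^{\mathrm i\xi_j\theta}\varphi_T(-\xi_j).$$
Let $\psi^*$ be the same product with the normal approximations of Lemma A.1.

By that lemma, the region $\|\xi\|_\infty>M/\sqrt n$ contributes at most $n^{-d/2}(Ce^{-cM^2}+o(1))$ to the displayed integral, and likewise to $\int_{\mathbb R^d}\psi^*$. In the remaining region, $\widehat G(\varepsilon\xi)=\int G+o(1)$ and $\psi=\psi^*+o(1)$. Letting $M$ grow, we find that the displayed integral is $\int G\cdot\int\psi^*+o(n^{-d/2})$.

Now $(2\pi)^{-d}\int\psi^*$ is the density at $0$ of the shape of independent normal points, which is $W^{-1}\int\lambda_R^r\lambda_B^s$. Since $W\varepsilon^dn^{-d/2}=O(b^{n/2})$, the lemma follows. □

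Fix a constant $C_0$. A *cluster* is a sequence of distinct red points whose positions lie in an interval of length $C_0\varepsilon$.

**Lemma A.3** *With high probability, for all central $S$:*

*(a) every interval of length $C_0\varepsilon$ contains at most $e^{O(\sqrt n)}$ red points;*

*(b) there are at most $e^{-cn}b^{n/2}$ atypical clusters of length $r$.*

The blue points are a reflected translate of the red points of $T$. Hence the lemma also applies to blue points, for all $\theta$ at once.

**Proof** (a) Let $q=\lceil\sqrt n\rceil$. By (P2), the expected number of affinely independent clusters of length $q+1$, summed over central $S$, is at most
$$2^n\,b^{(q+1)(n/2+k_0)}(Cn^2\varepsilon)^q=e^{O(n)}.$$
By Markov's inequality, their number is $e^{O(n)}$ with high probability. If an interval contains $M\ge2^{q+1}$ points, then choosing each point outside the affine span of the previous ones gives at least $(M/2)^{q+1}$ such clusters. Hence $M\le e^{O(\sqrt n)}$.

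(b) We first reduce to affinely independent clusters. Take an atypical cluster that is affinely dependent, and let $x_0,\dots,x_q$ be a maximal independent subsequence. Some other point $x$ of the cluster satisfies $\chi(x)=\sum_j\eta_j\chi(x_j)$ with $\sum_j\eta_j=1$.

Suppose the subsequence were typical. A column with $1$ in place $j$ and $2$ elsewhere would then show that $\eta_j\in\{0,1\}$, for every $j$. This would make $x$ equal to some $x_j$, a contradiction.

So every atypical cluster contains an atypical independent one. By (a), it suffices to bound the number $X$ of atypical independent clusters of a given length $q+1\le r$. We call these clusters *bad*. The case $q=0$ is Hoeffding's inequality, so let $q\ge1$.

Each bad cluster has $q$ difference vectors $\chi(x_j)-\chi(x_0)$. Call a list of bad clusters *free* if all of their difference vectors are linearly independent. Let $e^{-c_0n}$ bound the fraction of atypical sequences. By (P2), for a given $S$ the expected number of free lists of length $K$ is at most $(\mathrm{poly}\cdot e^{-c_0n}b^{n/2})^K$. Fix $K$ with $e^{c_0K/2}\ge3$. By Markov's inequality and a union bound, with high probability every central $S$ has at most
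$$\bigl(e^{-c_0n/2}b^{n/2}\bigr)^K \tag{4}$$
free lists of length $K$.

We also need the following event. For any constant $B$ there is a $\gamma>0$ such that, with high probability, every nonzero integer vector $u$ with $\|u\|_\infty\le B$ and $|\langle w,u\rangle|\le B\varepsilon$ has at least $\gamma n$ nonzero entries. Indeed, for small $\gamma$ there are at most $b^{n/4}$ sparser candidates, and by (P2) each satisfies the inequality with probability at most $\mathrm{poly}\cdot b^{-n/2}$.

Now fix a free list of length less than $K$, and suppose that the bad cluster $x_0,\dots,x_q$ cannot be appended to it. By Cramer's rule, the difference vectors have a linear dependence with bounded integer coefficients. This gives a nonzero vector
$$u=\sum_j\eta_j\chi(x_j),\qquad \sum_j\eta_j=0,\qquad\eta_j=O(1),$$
which is also a bounded integer combination of the difference vectors of the list.

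There are only $O(1)$ such combinations, and each has $\|u\|_\infty=O(1)$ and $|\langle w,u\rangle|=O(\varepsilon)$. By the event above, $\langle u,u\rangle\ge\gamma n$. Therefore $|\langle u,\chi(x_j)\rangle|\ge cn$ for some $j$.

Since $\sum_j\eta_j=0$, we have $\sum_eu(i,e)=0$ for each $i$. So for a uniformly random red point $x$, the quantity $\langle u,\chi(x)\rangle$ is a sum of independent bounded terms of mean zero. By Hoeffding's inequality, only $e^{-cn}b^{n/2}$ points can serve as $x_j$. By (a), at most $X_0=e^{-c'n}b^{n/2}$ bad clusters cannot be appended, for some constant $c'>0$.

If $X>2X_0$, there are thus at least $(X/2)^K$ free lists of length $K$, and (4) gives $X\le2e^{-c_0n/2}b^{n/2}$. In either case, (b) follows. □

**Lemma A.4** *Let $Z(S,\theta)$ be the sum of $G_{hi}(D(\mathbf p))$ over the typical $(r,s)$-tuples. For every constant $A>0$, every central $S$ and every $\theta$,*
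$$Pr\bigl(|Z(S,\theta)|>b^{n/2}/n\bigr)\le\mathrm{poly}\cdot e^{-An}.$$

**Proof** We bound $\mathbb EZ^K$ for an even constant $K$ chosen below. This moment is the sum of
$$\mathbb E\prod_{m=1}^KG_{hi}(D(\mathbf p_m)) \tag{5}$$
over all lists of $K$ typical tuples $\mathbf p_m=(p_{m0},\dots,p_{md})$.

Let $V\subset\mathbb R^{d+1}$ be the space of vectors with sum zero, identified with $\mathbb R^d$ by dropping coordinate $0$. A list defines a linear map
$$U:V^K\to\mathbb R^{nb},\qquad U\xi=\sum_{m,j}\xi_{mj}\chi(p_{mj}).$$
Let $R$ be its kernel. Each coordinate of $U\xi$ is a linear form in $K(d+1)$ variables with coefficients in $\{0,\pm1\}$. So only $O(1)$ sets of forms, and only $O(1)$ kernels, can occur.

*Step 1: terms that vanish.* Suppose that for some $m$, every $\xi\in R$ has $\xi_m=0$. Then $\xi_m$ is a linear function of $U\xi$, so $\|\xi_m\|_\infty\le C\|U\xi\|_\infty$ on $V^K$. The constant is uniform, because there are only $O(1)$ sets of forms.

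Insert the absolutely convergent Fourier integrals into (5). The weights enter only through $\mathbb Ee^{\mathrm i\langle w,U\xi\rangle}$. On the domain of integration we have $\|\xi_m\|_\infty>n^3$, and so $\|U\xi\|_\infty>n^2$ for large $n$. By (P1), the term (5) is zero.

*Step 2: the size of the other terms.* The $Kd$ vectors $\chi(p_{mj})-\chi(p_{m0})$, $j\ge1$, have rank $Kd-\dim R$. Apply (2), keep the factors belonging to a maximal independent set of these vectors, and bound the other factors by constants. Expanding the product and using (P2) bounds the absolute value of (5) by $\mathrm{poly}\cdot\varepsilon^{Kd-\dim R}$.

*Step 3: the number of the other terms.* Fix a kernel $R$ that is not covered by Step 1. We claim that, for a suitable $K$, the number of lists of typical tuples with kernel $R$ is
$$O\bigl(e^{-An}\,b^{(K(d+1)-\dim R)n/2}\bigr). \tag{6}$$
Together with Step 2, this gives $\mathbb EZ^K\le\mathrm{poly}\cdot e^{-An}b^{Kn/2}$, and the lemma follows from Markov's inequality.

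To prove (6), define
$$R_m=\{\xi_m:\ \xi\in R,\ \xi_{m+1}=\dots=\xi_K=0\}\subseteq V,$$
so that $\sum_m\dim R_m=\dim R$. We choose the tuples one at a time. If $R_m=0$, there are $O(b^{(d+1)n/2})$ choices for $\mathbf p_m$. We show that if $R_m\ne0$, there are only
$$O\bigl(e^{-c_2n}\,b^{(d+1-\dim R_m)n/2}\bigr) \tag{7}$$
choices, where $c_2>0$ *does not depend on $K$*.

The earlier tuples prescribe the vector $\sum_j\eta_j\chi(p_{mj})$ for every $\eta\in R_m$. Let $V_1\subseteq\mathbb R^r$ and $V_2\subseteq\mathbb R^s$ be the projections of $R_m$ on the red and the blue coordinates, and let $d_1,d_2$ be their dimensions. Then $d_1+d_2\ge\dim R_m$.

Write $\mathbf e_1,\dots,\mathbf e_b$ for the unit vectors of $\mathbb R^b$. Call patterns $h,h'\in[b]^r$ equivalent if $\sum_j\eta_j\mathbf e_{h_j}=\sum_j\eta_j\mathbf e_{h'_j}$ for all $\eta\in V_1$. Each red column of $\mathbf p_m$ must lie in a prescribed equivalence class.

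Choose a set $I$ of $d_1$ coordinates such that $V_1$ projects bijectively onto $\mathbb R^I$. For $j\in I$, let $\eta^{(j)}\in V_1$ equal $1$ at $j$ and $0$ on the rest of $I$. These vectors show that a pattern is determined by its class and its entries outside $I$. So each class has at most $b^{r-d_1}$ members. The same reasoning for the blue columns leaves at most
$$b^{|S|(r-d_1)+|T|(s-d_2)}=O\bigl(b^{(d+1-d_1-d_2)n/2}\bigr)$$
choices for $\mathbf p_m$. This proves (7) if $d_1+d_2>\dim R_m$.

Otherwise, $R_m=V_1\times V_2$. Since $R_m\subseteq V$, all vectors of $V_1$ and of $V_2$ have sum zero. One of the two spaces is nonzero, say $V_1$. Take $j\in I$, and let $h^*$ be the pattern with $1$ in place $j$ and $2$ elsewhere.

Under $\eta^{(j)}$, the pattern $h^*$ has the value $\mathbf e_1-\mathbf e_2$. A pattern $h$ whose entries outside $I$ all equal $1$ has the value $\mathbf e_{h_j}-\mathbf e_1$, which is different. Hence the class of $h^*$ has at most $b^{r-d_1}-1$ members.

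If any typical tuple meets the prescription, this smaller class is prescribed for at least $b^{-r}|S|/2$ columns. The count therefore improves by a factor $(1-b^{-r})^{b^{-r}|S|/2}$, which proves (7).

Let $J=\lceil A/c_2\rceil$. If at least $J$ of the spaces $R_m$ are nonzero, multiplying the bounds for the $K$ tuples gives (6).

If fewer than $J$ of them are nonzero, then $\dim R\le Jd$. A real vector space is not a finite union of proper subspaces, and Step 1 does not apply, so some $\xi\in R$ has $\xi_m\ne0$ for every $m$. At least $K/2$ nonzero entries of $\xi$ belong to one color, say red. For each $i\in S$, the list must satisfy
$$(U\xi)(i,1)-(U\xi)(i,2)=0.$$

For a uniformly random list of tuples, these events are independent over $i$. Condition on which points give attribute $i$ a value in $\{1,2\}$. The left side is then a sum of nonzero numbers with independent uniform signs, and the number of terms dominates a binomial variable with parameters $K/2$ and $2/b$. By Erdős's bound, each event has probability at most some $q_K$, which depends only on $K$ and $b$ and tends to zero as $K\to\infty$.

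Choose $K$ so that $q_K^{1/3}\le e^{-A}b^{-Jd/2}$. Since $|S|\ge n/3$, the number of lists is $O(q_K^{n/3}b^{K(d+1)n/2})$, which again gives (6). □

**Proof of Theorem 3.1** If $|\theta|>n^2$, then by (P3) no red point is near a blue point, and by (3) the main term is $o(b^{n/2})$. So assume $|\theta|\le n^2$.

By (2), the function $Z(S,\theta)$ is Lipschitz in $\theta$ with constant $O(b^{(d+2)n/2})$. Take a grid of thresholds with spacing $b^{-(d+2)n/2}$, and apply Lemma A.4 with $A>\log2+\frac{d+2}2\log b$. A union bound over $S$ and the grid shows that $Z(S,\theta)=o(b^{n/2})$ for all central $S$ and all $|\theta|\le n^2$.

Now write
$$\sum_{\text{distinct}}G(D/\varepsilon)=\sum_{\text{all}}G_{lo}(D)-\sum_{\text{atypical}}G_{lo}(D)+Z(S,\theta)+\sum_{\text{distinct, atypical}}G(D/\varepsilon).$$
Lemma A.2 evaluates the first sum on the right. By (2), the second is at most $\mathrm{poly}\cdot e^{-cn}b^{n/2}$ in absolute value.

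In a tuple that contributes to the last sum, the points of one color form an atypical cluster, and the other points lie within $O(\varepsilon)$ of it. By Lemma A.3, that sum is at most $e^{-cn+O(\sqrt n)}b^{n/2}$ in absolute value. Therefore,
$$\sum_{\text{distinct}}G(D/\varepsilon)=\varepsilon^d\int G\cdot\int\lambda_R^r\lambda_B^s+o(b^{n/2}).$$
Finally, place the indicator of $Q$ between two smooth functions of compact support whose integrals are arbitrarily close, and use (3). □

**Proof of Theorem 3.2** Fix $k_0$ and consider a depth $k=n/2+j$ with $|j|\le k_0$. The number of nodes at this depth differs by at most one from the number $X$ of blue points that are immediately followed by a red point. Let $X_L$ count those pairs whose distance is at most $L\varepsilon$, where $L\ge1$ is fixed. Put $\Lambda=\lambda_R+\lambda_B$.

We pass from tuples to adjacent pairs by inclusion–exclusion, as is usual for spacings (see, for example, [11]). Let $B_m$ count the ways to choose a blue point, a later red point within distance $L\varepsilon$, and a set of $m$ points between them.

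Apply Theorem 3.1 to the polytope $\{0\le D_1,\dots,D_m\le D_{m+1}\le L\}$, whose volume is $L^{m+1}/(m+1)$. Ties lie on its faces, which contribute $o(b^{n/2})$ by the same theorem. Summing over the colors of the $m$ inner points gives
$$B_m=\int\lambda_R\lambda_B\,\frac{\Lambda^m(L\varepsilon)^{m+1}}{(m+1)!}\,dt+o(b^{n/2}).$$
By (3), the main term is at most $b^{n/2}(CL)^{m+1}/(m+1)!$. The partial sums of $\sum_m(-1)^mB_m$ bound $X_L$ alternately from above and from below. Hence
$$X_L=\int\frac{\lambda_R\lambda_B}{\Lambda}\bigl(1-e^{-\Lambda L\varepsilon}\bigr)\,dt+o(b^{n/2}).$$

We next remove $L$. Within distance $\sqrt{Ln}$ of $\mu_S$, at most $2b^{n/2}/\sqrt L+1$ red points can follow a gap longer than $L\varepsilon$. By Chebyshev's inequality, only $O(b^{n/2}/L)$ red points lie farther away. So $X-X_L=O(b^{n/2}/\sqrt L)$.

The same split bounds the integral of $(\lambda_R\lambda_B/\Lambda)e^{-\Lambda L\varepsilon}$ by $O(b^{n/2}/\sqrt L)$, because this function is at most $\min(1/(L\varepsilon),\lambda_R)$. Since $L$ is arbitrary,
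$$X=\int\frac{\lambda_R\lambda_B}{\lambda_R+\lambda_B}\,dt+o(b^{n/2}).$$

After the substitution $t\mapsto\mu_S+\sigma t$, this integral is $b^{n/2}$ times the $j$-th term of (1) at $v=\sigma_S^2/\sigma^2$. By (P3) and Lemma A.1, this $v$ equals $v_\omega+o(1)$ and is bounded away from $0$ and $1$. The $j$-th term is Lipschitz in $f$ and $g$ with respect to the $L^1$ norm, so we may replace $v$ by $v_\omega$, uniformly in $z$.

Every depth $k$ has at most $\min(b^k,b^{n-k}+1)$ nodes, and the $j$-th term of (1) is at most $b^{-|j|}$. Thus the depths with $|j|>k_0$ contribute $O(b^{-k_0})+o(1)$ to both $N/b^{n/2}$ and $\Phi_n$. Letting $k_0$ grow proves the first claim.

The reduced ODD is obtained by deleting the nodes whose children all coincide [5]. If such a node tests $E_i$, the equivalence interval of its child has length at least $|\Delta_i|\ge n^{-2}$. Different such nodes have different children. At each depth the equivalence intervals are disjoint, and by (P3) all but two of them lie in an interval of length $n^2$. So reduction deletes only $O(n^5)$ nodes. □

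**Proof of Theorem 3.3** The integrand in (1) equals
$$\frac{\sqrt{fg}}{2\cosh\bigl(j\log b+\frac12\log(f/g)\bigr)} .$$
The Fourier transform of $1/(2\cosh t)$ at $\tau$ is $\frac\pi2\operatorname{sech}(\pi\tau/2)$. With $\tau_m=2\pi m/\log b$, Poisson summation gives
$$\Phi_n=\frac{\pi}{2\log b}\sum_{m\in\mathbb Z}(-1)^{mn}\operatorname{sech}\Bigl(\frac{\pi\tau_m}2\Bigr)\int f^{(1+\mathrm i\tau_m)/2}g^{(1-\mathrm i\tau_m)/2}\,dt .$$
Write $u=1-2v=\tanh\beta$. The Gaussian integral equals $(1-u^2)^{1/4}e^{-z^2/4}\,\Gamma_{\tau_m}$, where
$$\Gamma_\tau=\frac{e^{\mathrm i\tau\beta/2}}{\sqrt{1+\mathrm i\tau u}}\exp\left(-\frac{z^2}4\Bigl(\frac{1+\tau^2}{1+\mathrm i\tau u}-1\Bigr)\right).$$
Since $1-u^2=4v(1-v)$, the stated formula holds with
$$\Psi_n=2\sum_{m\ge1}(-1)^{mn}\operatorname{sech}(\pi\tau_m/2)\operatorname{Re}\Gamma_{\tau_m}.$$
We have $|\Gamma_\tau|\le1$, so $|\Psi_n|\le\delta_b$. Changing the sign of $u$ conjugates $\Gamma_\tau$, which proves the symmetry.

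Now let $b\le8$, so that $\tau_m\ge3m$, and let $u>0$. For $\tau\ge3$, put
$$\alpha=\arctan(\tau u),\qquad Y=\frac{z^2}4\cdot\frac{(1+\tau^2)(1-u^2)}{1+\tau^2u^2}.$$
Then $|\Gamma_\tau|\le e^{-Y\tau^2/(1+\tau^2)}\le e^{-0.9Y}$. Differentiating in $\beta$ gives
$$\frac{\Gamma_\tau'}{\Gamma_\tau}=\frac{\mathrm i\tau u}2\cdot\frac{u+\mathrm i\tau}{1+\mathrm i\tau u}+\mathrm i\tau Ye^{-2\mathrm i\alpha}.$$
The first term has modulus at most $\tau^2u/2$. Therefore,
$$|\operatorname{Re}\Gamma_\tau'|\le e^{-0.9Y}\Bigl(\frac{\tau^2u}2+\tau Y|\sin\vartheta|\Bigr),\qquad\vartheta=\arg\Gamma_\tau-2\alpha=\frac{\tau\beta}2+\frac{Y\tau u}{1-u^2}-\frac{5\alpha}2 .$$

If $\tau u\ge2/5$, then $|\sin\vartheta|\le2.5\,\tau u$. Otherwise $u<2/15$, so $\beta\le u/(1-u^2)\le1.02u$. Together with $\alpha\le\tau u$, this gives $|\vartheta|\le\tau u\max(2.5,\,0.51+1.02Y)$. In both cases,
$$|\operatorname{Re}\Gamma_\tau'|\le\tau^2u\;e^{-0.9Y}\bigl(0.5+Y\max(2.5,\,0.51+1.02Y)\bigr)\le1.25\,\tau^2u.$$
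For the last inequality, $e^{-0.9Y}(0.5+2.5Y)$ has maximum $\frac{25}9e^{-0.82}<1.25$. The other branch applies only for $Y>1.95$, where it is decreasing.

The function $\tau^2\operatorname{sech}(\pi\tau/2)$ decreases for $\tau\ge3$, and $2\sum_{m\ge1}(3m)^2\operatorname{sech}(3\pi m/2)<0.34$. Hence $|\Psi_n'|\le0.425u$, while $1+\Psi_n\ge0.96$.

Since $(1-u^2)^{1/4}=(\cosh\beta)^{-1/2}$, the derivative of $\Phi_n$ in $\beta$ has the sign of $\Psi_n'-u(1+\Psi_n)/2$. This is at most $(0.425-0.48)u<0$. As $\beta$ decreases when $v$ increases, $\Phi_n$ is strictly increasing in $v$ on $(0,1/2]$. □

**Proof of Theorem 4.1** The ascending order minimizes $v_\omega$, and the descending order maximizes it. By the law of large numbers, their front shares tend to $v_*$ and $1-v_*$. For each parity of $n$, the function $\Phi_n$ is continuous and positive. So for $|z|\le z_0$, Theorem 3.2 gives
$$N(\omega,\theta)=(1+o(1))\,\Phi_n(v_\omega,z)\,b^{n/2}\quad\text{for all }\omega .$$

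Given the weights, the front share of a uniformly random order has mean $\lfloor n/2\rfloor/n$ and variance $O(\max_i\sigma_i^2/\sigma^2)=o(1)$. Part 1 now follows from the symmetry and the monotonicity in Theorem 3.3.

For part 2, moving the first attribute to the end changes the front share by at most $\max_i\sigma_i^2/\sigma^2=o(1)$. Starting from the ascending order, $\lceil n/2\rceil$ such moves take the front share from its minimum to its maximum. So some cyclic shift has front share within $o(1)$ of that of an optimal order.

For part 3, the front share of the order by ascending range tends to $v'=\mathbb E[\sigma_1^2\mathbf 1\{a_1\in P\}]/\mathbb E\sigma_1^2$. Here $P$ is the polytope on which the range is at most its median. Among sets of probability $1/2$, this ratio is minimized only by the ball $\{\sigma_1\le\operatorname{median}(\sigma_1)\}$ and maximized only by its complement, up to null sets.

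The density of $a_1$ is positive everywhere, and the dimension is $b-1\ge2$, so $P$ differs from both of these sets with positive probability. Hence $v_*<v'<1-v_*$. The order by descending range has limiting front share $1-v'$. Strict monotonicity and the compactness of $[-z_0,z_0]$ complete the proof. □
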